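# A Short Proof of the Triple Exponential Bound for Signature-Based ABox Abduction in $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Signature-based ABox abduction asks for a set of facts over a prescribed vocabulary that is consistent with a knowledge base and makes an observation follow. Koopmann showed that in $\mathcal{ALC}$, when both fresh individuals and complex concepts are allowed, a solvable problem always has a hypothesis of triple exponential size, and that this size can be necessary. We give short, self-contained proofs of both bounds. For the upper bound, we shrink a single finite model and read the hypothesis off it. For the lower bound, we encode a word automaton whose transitions only compare numbers.

## 1 Introduction

A description logic (DL) knowledge base (KB) combines an ontology with facts about individuals. When an observation does not follow from the KB, *ABox abduction* looks for further facts, a *hypothesis*, from which it would follow. In the *signature-based* version, the hypothesis may only use names from a given set $\Sigma$ of abducibles.

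As an example, suppose that every deadlocked process waits for a deadlocked process, and that $p$ waits for $q$:
$$\mathsf{Dead}\sqsubseteq\exists\mathsf{waits}.\mathsf{Dead},\qquad \mathsf{waits}(p,q).$$
We observe $\neg\mathsf{Dead}(p)$, and the only abducible is $\mathsf{waits}$. No set of role assertions explains this, but $(\forall\mathsf{waits}.\forall\mathsf{waits}.\bot)(p)$ does. This hypothesis excludes an infinite path by looking to a finite depth. Both proofs in this paper turn on how large that depth has to be.

Methods that compute hypotheses with complex concepts are given in [Del-Pinto and Schmidt, 2019; Koopmann et al., 2020]. The size of hypotheses in $\mathcal{ALC}$ was determined by Koopmann [2021a, Theorems 5 and 6], and we know of no later proof of these theorems. His upper bound represents the models of a hypothesis jointly by an *interpretation abstraction*. This is a graph with sets of types as labels, type-dependent edges and several kinds of nodes, subject to five well-formedness conditions. His lower bound adapts a construction of Ghilardi et al. [2006], with a double exponential counter, two auxiliary counters and a mechanism for detecting counting errors.

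Our proofs need neither the abstractions nor the counter machinery. The contributions are as follows, always for $\mathcal{ALC}$ with fresh individuals and complex concepts allowed:

1. we prove the lower bound with four axiom schemes;
2. we prove the upper bound by one small model construction on ordinary finite interpretations;
3. we obtain Koopmann's $\mathrm{N2ExpTime}^{\mathrm{NP}}$ bound for the existence of hypotheses as a direct consequence.

Several ingredients come from earlier work. The sets $P(d)$ in Section 4 are the *extension sets* of Lutz and Wolter [2011], and the concepts $E^j_t$ unfold their tree automaton. Such unfoldings also appear in [Jung and Kołodziejski, 2024]. Pairing a type with a set of types goes back to the study of conservative extensions [Ghilardi et al., 2006]. Our layers form a product with a transitive tournament, a known way to make constraint satisfaction instances acyclic (see [Guzmán-Pro and Martin, 2025]). The word automaton in Section 3 is a minor variant of one by Ryzhikov [2024, Theorem 4]. We prove everything we need about these objects. What is new is their use for abduction, in particular the treatment of named individuals in Lemma 5.

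Proofs not given in the main text are in the appendix.

## 2 Description Logics, Types and ABox Abduction

We use the standard semantics of $\mathcal{ALC}$ [Baader et al., 2017]. *Concepts* are built from $\top$ and concept names using $\neg C$, $C\sqcap D$ and $\exists r.C$, with $\bot$, $\sqcup$ and $\forall$ as abbreviations. A *KB* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and assertions $C(a)$ and $r(a,b)$. An *ABox* is a KB without CIs. We write $\mathsf{sub}$, $\mathsf{sig}$ and $\mathsf{ind}$ for the subconcepts, the concept and role names, and the individual names in an expression. Its $\mathsf{size}$ is its number of symbols, where each name counts as one and the three abbreviations may be used.

**Definition 1** ([Koopmann, 2021a]). An *$\mathcal{ALC}$ abduction problem* $\langle\mathcal K,\Phi,\Sigma\rangle$ consists of a KB $\mathcal K$, an ABox $\Phi$ and a finite set $\Sigma$ of concept and role names. Its size is $\mathsf{size}(\mathcal K)+\mathsf{size}(\Phi)+|\Sigma|$. A *hypothesis* is an ABox $\mathcal H$ with
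$$\textbf{A1}\ \ \mathcal K\cup\mathcal H\not\models\bot,\qquad \textbf{A2}\ \ \mathcal K\cup\mathcal H\models\Phi,\qquad \textbf{A3}\ \ \mathsf{sig}(\mathcal H)\subseteq\Sigma .$$
It may use arbitrary individual names and complex concepts.

Let $\mathcal K$ be a KB, and let $\mathsf{cl}\supseteq\mathsf{sub}(\mathcal K)$ be a finite set of concepts closed under subconcepts. The *type* of an element $d$ of $\mathcal I$ is $\mathrm{tp}_{\mathcal I}(d)=\{C\in\mathsf{cl}\mid d\in C^{\mathcal I}\}$. Let $T$ be the set of types that occur in models of the CIs of $\mathcal K$. For $t,u\in T$, we write $t\leadsto_r u$ if $C\in u$ implies $\exists r.C\in t$ for all $\exists r.C\in\mathsf{cl}$. The types at the two ends of an $r$-edge are always related in this way.

A *typed graph* is a nonempty graph with edges labelled by role names, together with a map $\tau$ from nodes to $T$, such that

- **T1** every $r$-edge from $x$ to $y$ satisfies $\tau(x)\leadsto_r\tau(y)$, and
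- **T2** if $\exists r.C\in\tau(x)$, then $x$ has an $r$-successor $y$ with $C\in\tau(y)$.

We regard it as an interpretation in which a concept name $A$ holds at $x$ iff $A\in\tau(x)$. The following facts are standard.

**Lemma 1.**

1. *In a typed graph, every node $x$ has type $\tau(x)$. In particular, the CIs of $\mathcal K$ hold.*
2. *Let $\mathcal K$ be consistent and let $I\supseteq\mathsf{ind}(\mathcal K)$ be a finite set of individual names. Then $\mathcal K$ has a finite model in which every name in $I$ denotes itself, and the only edges between these names are those asserted in $\mathcal K$.*

## 3 Abduction Problems with Large Hypotheses

**Theorem 1.** *For every $n\ge1$, there is an $\mathcal{ALC}$ abduction problem of size $O(n)$ that has a hypothesis, and all of whose hypotheses have size at least $2^{2^{2^n}-1}$.*

Let $V=\{0,\dots,2^n-1\}$ and $\ell=2^{2^n}-1$. We use $V$ both as the state set and as the alphabet of an automaton with the transitions
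$$q\xrightarrow{c}q'\quad\text{iff}\quad q<c\ \text{ or }\ q'<c\ \text{ or }\ q=q'>c .$$
A *run* on $c_1\cdots c_k$ is any sequence $q_1\xrightarrow{c_1}\cdots\xrightarrow{c_k}q_{k+1}$.

**Lemma 2.** *Every word shorter than $\ell$ has a run, and some word of length $\ell$ has none.*

*Proof.* Give $S\subseteq V$ the value $\sum_{q\in S}2^q$, so that $V$ has value $\ell$. Let $S\neq\emptyset$, and let $S'$ be the set of states reached from $S$ by the letter $c$. If $c<\min S$, then $S'\supseteq S$. If $c>\min S$, then $S'=V$. If $c=\min S$, then $S'=(S\setminus\{c\})\cup\{0,\dots,c-1\}$. So every letter lowers the value by at most one, and some letter lowers it by exactly one. ∎

Concept names $X_i,B_i,Y_i$ for $1\le i\le n$ encode in binary three numbers $X(d),B(d),Y(d)\in V$ at each element $d$. The comparison $X(d)<B(d)$ is expressed by the concept $L_n$, where
$$L_0=\bot,\qquad L_i=(\neg X_i\sqcap B_i)\sqcup((\neg X_i\sqcup B_i)\sqcap L_{i-1}).$$
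Combining such comparisons gives a Boolean concept $\mathsf{Step}$ of size $O(n)$ that holds at $d$ iff $X(d)\xrightarrow{B(d)}Y(d)$.

Write $\Diamond C$ for $\exists r.C\sqcup\exists s.C$. The KB $\mathcal K_n$ consists of
$$\top\sqsubseteq\exists r.\top\sqcap\exists s.\top, \tag{1}$$
$$\top\sqsubseteq\mathsf{Goal}\sqcup\Diamond R, \tag{2}$$
$$R\sqsubseteq\mathsf{Step}\sqcap\Diamond R, \tag{3}$$
$$\Diamond(R\sqcap X_i)\sqsubseteq Y_i,\qquad\Diamond(R\sqcap\neg X_i)\sqsubseteq\neg Y_i\qquad(1\le i\le n). \tag{4}$$
The observation is $\mathsf{Goal}(a)$, and the abducibles are $r,s,B_1,\dots,B_n$.

If $\mathsf{Goal}(a)$ fails, then some path from $a$ carries an infinite run. A hypothesis can prevent this by writing a word without a run on every path. By Lemma 2, it has to reach depth $\ell$ to do so, along each of the $2^\ell$ sequences of roles. Appendix B gives the full proof.

## 4 Abduction with Finite Witnesses

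We now prove the matching upper bound.

**Theorem 2.** *If an $\mathcal{ALC}$ abduction problem of size $n$ has a hypothesis, then it has one of size $2^{2^{2^{O(n)}}}$, which may use fresh individuals.*

We single out certain finite models of $\mathcal K$, called witnesses, and show that

1. every hypothesis yields a witness,
2. every witness can be replaced by one of double exponential size, and
3. every witness yields a hypothesis that is at most exponentially larger.

Fix a problem $\langle\mathcal K,\Phi,\Sigma\rangle$ of size $n$. We may assume that $\Phi$ has no role assertions. Indeed, by Lemma 1.2 applied to $\mathcal K\cup\mathcal H$, every hypothesis $\mathcal H$ contains all role assertions of $\Phi\setminus\mathcal K$. If one of these uses a role outside $\Sigma$, there is no hypothesis. Otherwise, we move the role assertions of $\Phi$ to $\mathcal K$, and at the end add to the hypothesis those that were not already in $\mathcal K$.

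Let $\mathsf{cl}$ consist of $\mathsf{sub}(\mathcal K\cup\Phi)$ and the concept names in $\Sigma$. Then $|T|\le 2^{O(n)}$.

### Witnesses

The following concept $E_t^j$ over $\Sigma$ says that the type $t$ cannot be ruled out by looking to depth $j$. Let $E^0_t=\top$, and let $E^{j+1}_t$ be the conjunction of

- **E1** $A$ if $A\in t$ and $\neg A$ otherwise, for each concept name $A\in\Sigma$;
- **E2** $\forall r.\bigsqcup\{E^j_u\mid t\leadsto_r u\}$, for each role name $r\in\Sigma$;
- **E3** $\exists r.\bigsqcup\{E^j_u\mid t\leadsto_r u,\ C\in u\}$, for each $\exists r.C\in t$ with $r\in\Sigma$.

Each step multiplies the maximal size by $O(n|T|)$, so $E^j_t$ has size $2^{O(nj)}$. For an element $d$ of an interpretation $\mathcal I$, put
$$P^{\mathcal I}_j(d)=\{t\in T\mid d\in(E^j_t)^{\mathcal I}\}.$$
We omit the superscript when the interpretation is $\mathcal I$.

Since E1–E3 are monotone in the $E^j_u$, we have $T=P_0(d)\supseteq P_1(d)\supseteq\cdots$. Once a step changes none of these sets, no later step does. So if $\mathcal I$ has $N$ elements, the sets are constant from $j=N|T|$ on, and we denote their limit by $P(d)$. Every $t\in P(d)$ satisfies E1–E3 at $d$, with "$e$ satisfies $E^j_u$" read as "$u\in P(e)$".

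In any model $\mathcal I$ of the CIs of $\mathcal K$, finite or not,
$$\mathrm{tp}_{\mathcal I}(d)\in P_j(d)\quad\text{for all } j. \tag{5}$$
This follows by induction on $j$, taking for $u$ the actual type of the successor.

**Definition 2.** Let $\mathcal I$ be a finite model of $\mathcal K$ in which every $a\in\mathsf{ind}(\mathcal K\cup\Phi)$ denotes itself. We call these elements *named*. A *labelling* of $\mathcal I$ is a map $f:\Delta^{\mathcal I}\to T$ such that

- **L1** $f(d)\in P(d)$ for all $d$;
- **L2** $f(d)\leadsto_r f(e)$ whenever $(d,e)\in r^{\mathcal I}$ with $r\in\Sigma$, and whenever $r(d,e)\in\mathcal K$;
- **L3** $C\in f(a)$ for all $C(a)\in\mathcal K$.

$\mathcal I$ is a *witness* if every labelling $f$ satisfies $C\in f(a)$ for all $C(a)\in\Phi$.

**Lemma 3.** *If there is a hypothesis, then there is a witness.*

*Proof.* Let $\mathcal H$ be a hypothesis. By Lemma 1.2, $\mathcal K\cup\mathcal H$ has a finite model $\mathcal I$ in which the names in $\mathsf{ind}(\mathcal K\cup\Phi\cup\mathcal H)$ denote themselves. Let $f$ be a labelling of $\mathcal I$.

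Define a graph $\mathcal J$ whose nodes are the pairs $(d,t)$ with $t\in P(d)$ and the types $t\in T$. In both cases, $\tau$ maps the node to $t$. If $r\in\Sigma$, the $r$-successors of a pair $(d,t)$ are the nodes $(e,u)$ with $(d,e)\in r^{\mathcal I}$ and $t\leadsto_r u$. If $r\notin\Sigma$ or $x\in T$, the $r$-successors of $x$ are all nodes $y$ with $\tau(x)\leadsto_r\tau(y)$. T1 is immediate. T2 holds by E3 in the first case, and in the second because all types in $T$ are nodes. So $\mathcal J$ is a typed graph.

By E1, $(d,t)$ and $d$ satisfy the same concept names from $\Sigma$. By E2, for $r\in\Sigma$ the first components of the $r$-successors of $(d,t)$ are exactly the $r$-successors of $d$. By induction on concepts, $(d,t)$ and $d$ therefore satisfy the same concepts over $\Sigma$.

Put $a^{\mathcal J}=(a,f(a))$ for $a\in\mathsf{ind}(\mathcal K\cup\Phi\cup\mathcal H)$, which is a node by L1. The concept assertions of $\mathcal H$ hold by the previous paragraph, those of $\mathcal K$ by L3, and the role assertions of both by L2. Hence $\mathcal J\models\mathcal K\cup\mathcal H$, and so $\mathcal J\models\Phi$. Since $a^{\mathcal J}$ has type $f(a)$, we get $C\in f(a)$ for all $C(a)\in\Phi$. ∎

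### Small Witnesses

We cannot shrink a witness just by merging elements with the same type and the same set $P(d)$. In the example from the introduction, take a finite $\mathsf{waits}$-chain. Its elements agree on both, and no type in their sets $P(d)$ contains $\mathsf{Dead}$. Merging two of them closes a cycle, on which $\mathsf{Dead}$ becomes possible again. We will therefore keep several layers of merged elements and let the edges point downwards.

To compare the old model with the new one, let
$$U^r_j(d)=\bigcup\{P_j(e)\mid (d,e)\in r^{\mathcal I}\}.$$

**Lemma 4.** *Let $\mathcal I$ and $\mathcal J$ be finite, and let $d\in\Delta^{\mathcal I}$ and $x\in\Delta^{\mathcal J}$ satisfy the same concept names from $\Sigma$. Suppose that for all $r\in\Sigma$,*

*(a) for every $r$-successor $e$ of $d$, some $r$-successor $y$ of $x$ has $P^{\mathcal J}(y)\subseteq P_j(e)$, and*

*(b) every $r$-successor $y$ of $x$ has $P^{\mathcal J}(y)\subseteq U^r_j(d)$.*

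*Then $P^{\mathcal J}(x)\subseteq P_{j+1}(d)$.*

*Proof.* A type in $P^{\mathcal J}(x)$ satisfies E1–E3 at $x$. E1 carries over to $d$ by assumption, E2 by (a), and E3 by (b). ∎

**Lemma 5.** *If there is a witness, then there is one with $2^{2^{O(n)}}$ elements.*

*Proof.* Let $\mathcal I$ be a witness, and choose $k$ with $P_k=P$. Call $j$ *critical* if $j=k$ or if $P_j(a)\ne P_{j+1}(a)$ for some named $a$. However large $k$ is, at most $n|T|+1$ numbers are critical.

Let $d\sim d'$ if $d=d'$, or if both are unnamed, have the same type, and satisfy $U^r_j(d)=U^r_j(d')$ for all $r\in\Sigma$ and all critical $j$. The number $M$ of equivalence classes $\bar d$ satisfies
$$M\le n+|T|\cdot2^{|T|\,n\,(n|T|+1)}\le 2^{2^{O(n)}}.$$
Put $m=M|T|+1$. We build a graph $\mathcal J$ from a base and $m$ layers.

*The base.* Its nodes are the pairs $\beta_j(d)=(\mathrm{tp}_{\mathcal I}(d),P_j(d))$ for $d\in\Delta^{\mathcal I}$ and $j\ge0$, and $\tau$ is the first component. The *rank* of a base node $x$ is the least $j$ such that $x=\beta_j(d)$ for some $d$. Fix one such $d$, and for every role name $r$ and every $(d,e)\in r^{\mathcal I}$, give $x$ an $r$-edge to $\beta_{\max(j-1,0)}(e)$.

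*The layers.* For $d\in\Delta^{\mathcal I}$, let $d[0]$ be the base node $\beta_k(d)$. For $1\le h\le m$, add the node
$$d[h]=\begin{cases}d&\text{if $d$ is named,}\\ (\bar d,h)&\text{otherwise,}\end{cases}$$
with $\tau(d[h])=\mathrm{tp}_{\mathcal I}(d)$. For every role name $r$, every $(d,e)\in r^{\mathcal I}$ and all $0\le g<h\le m$, add an $r$-edge from $d[h]$ to $e[g]$.

Every edge of $\mathcal J$ copies an edge of $\mathcal I$ between the same types, which gives T1. Every node receives a copy of each outgoing edge of some element of its type, which gives T2. So $\mathcal J$ is a typed graph. Named elements keep their types and, as $m\ge2$, the edges between them. Letting them denote themselves, we obtain a model of $\mathcal K$ with at most $|T|2^{|T|}+Mm\le 2^{2^{O(n)}}$ elements.

**Claim 1.** *Every base node $x=(t,S)$ satisfies $P^{\mathcal J}(x)\subseteq S$.*

We use induction on the rank $j$ of $x$. If $j=0$, then $S=T$. Otherwise, let $d$ be the element fixed for $x$. The $r$-successors of $x$ are the nodes $y=\beta_{j-1}(e)$ with $(d,e)\in r^{\mathcal I}$. They have smaller rank, so $P^{\mathcal J}(y)\subseteq P_{j-1}(e)$. Lemma 4 gives $P^{\mathcal J}(x)\subseteq P_j(d)=S$.

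**Claim 2.** *$P^{\mathcal J}(d[h])\subseteq P_j(d)$ for all critical $j$, all $0\le h\le m$ and all $d$.*

We use lexicographic induction on $(j,h)$. For $h=0$, Claim 1 gives $P^{\mathcal J}(d[0])\subseteq P(d)\subseteq P_j(d)$.

Let $h\ge1$ and $t\in T\setminus P_j(d)$. If $d$ is unnamed, put $i=j$. If $d$ is named, take the $i<j$ with $t\in P_i(d)\setminus P_{i+1}(d)$. In both cases, $i$ is critical and $t\notin P_{i+1}(d)$.

Let $r\in\Sigma$. Every $r$-successor of $d[h]$ has the form $e[g]$, where $(d',e)\in r^{\mathcal I}$ for some $d'\sim d$, and where $g<h$ if $d$ is unnamed. So $(i,g)$ precedes $(j,h)$ in both cases, and by induction
$$P^{\mathcal J}(e[g])\subseteq P_i(e)\subseteq U^r_i(d')=U^r_i(d).$$
This is condition (b) of Lemma 4 at depth $i$. Condition (a) holds with $y=e[0]$, by Claim 1. Hence $P^{\mathcal J}(d[h])\subseteq P_{i+1}(d)$, and so $t\notin P^{\mathcal J}(d[h])$.

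**Claim 3.** *$\mathcal J$ is a witness.*

Let $f$ be a labelling of $\mathcal J$. Each layer $h\in\{1,\dots,m\}$ produces the pairs $(\bar e,f(e[h]))$ for $e\in\Delta^{\mathcal I}$. There are only $M|T|=m-1$ possible pairs, so some layer $h$ produces no pair for the first time. Thus for every $e$ there is a $g<h$ with $f(e[g])=f(e[h])$.

Define $f'(d)=f(d[h])$. We check that $f'$ is a labelling of $\mathcal I$. L1 follows from Claim 2 with $j=k$. For $(d,e)\in r^{\mathcal I}$ with $r\in\Sigma$, choose $g$ for $e$ as above. Since $\mathcal J$ has an $r$-edge from $d[h]$ to $e[g]$,
$$f'(d)=f(d[h])\leadsto_r f(e[g])=f'(e).$$
The rest of L2 and all of L3 concern only named elements, on which $f'$ and $f$ agree. As $\mathcal I$ is a witness, $C\in f'(a)=f(a)$ for all $C(a)\in\Phi$. ∎

### From Witnesses to Hypotheses

**Lemma 6.** *If there is a witness with $N$ elements, then there is a hypothesis of size $2^{N\cdot 2^{O(n)}}$.*

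*Proof.* Let $\mathcal I$ be the witness, and regard its unnamed elements as fresh individual names that denote themselves. With $k=N|T|$, put
$$\mathcal H=\{r(d,e)\mid r\in\Sigma,\ (d,e)\in r^{\mathcal I}\}\ \cup\ \{(\neg E^k_t)(d)\mid d\in\Delta^{\mathcal I},\ t\in T\setminus P(d)\}.$$
This ABox has the stated size and satisfies A3. Since $P_k=P$, we have $\mathcal I\models\mathcal K\cup\mathcal H$, which gives A1.

For A2, let $\mathcal J$ be any model of $\mathcal K\cup\mathcal H$, and put $f(d)=\mathrm{tp}_{\mathcal J}(d^{\mathcal J})$. By (5), $d^{\mathcal J}$ satisfies $E^k_{f(d)}$, so the assertions in $\mathcal H$ force $f(d)\in P(d)$. L2 and L3 hold because $\mathcal J$ satisfies the assertions of $\mathcal K\cup\mathcal H$. So $f$ is a labelling of the witness $\mathcal I$, and therefore $\mathcal J\models\Phi$. ∎

Lemmas 3, 5 and 6 prove Theorem 2. They also give the complexity bound of [Koopmann, 2021a, Theorem 7], for which a matching lower bound is shown in [Koopmann, 2021b].

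**Theorem 3.** *The existence of a hypothesis for an $\mathcal{ALC}$ abduction problem can be decided in $\mathrm{N2ExpTime}^{\mathrm{NP}}$.*

*Proof.* Remove the role assertions from $\Phi$ as above, and compute $T$ by standard type elimination. Guess an interpretation within the bound of Lemma 5 in which the named elements denote themselves. Check that it is a model of $\mathcal K$, and compute the sets $P(d)$ by iterating E1–E3. This takes double exponential time. One NP query then decides whether some labelling $f$ has $C\notin f(a)$ for some $C(a)\in\Phi$. Accept if there is none. ∎

## 5 Outlook

The upper bound rests on two counts: named individuals lose possible types at only exponentially many depths, and among double exponentially many layers, one must bring no new label. The construction introduces fresh individuals, so it gives no bound for the variant that forbids them. It also uses that $P(d)$ depends only on what is reachable from $d$, which lets the layers point into the base without disturbing it. This fails with inverse roles, and we leave open whether the argument can be adapted to $\mathcal{ALCI}$.

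# Proof Details

## A Types

*Proof of Lemma 1.* For part 1, we show by induction on $C\in\mathsf{cl}$ that $C$ holds at $x$ iff $C\in\tau(x)$. For concept names, this is the definition. The Boolean cases hold because $\tau(x)$ is the type of some element. For existential restrictions, T1 gives one direction and T2 the other.

For part 2, let $\mathcal M$ be a model of $\mathcal K$. Take the nodes $I\uplus T$, with $\tau(a)=\mathrm{tp}_{\mathcal M}(a^{\mathcal M})$ and $\tau(t)=t$. Add the edges asserted in $\mathcal K$, and an $r$-edge from each node $x$ to each $u\in T$ with $\tau(x)\leadsto_r u$. This is a typed graph, and by part 1 it is a model as required. ∎

## B Large Hypotheses

*Proof of Theorem 1.* The problem defined in Section 3 has size $O(n)$.

**Claim 1.** *There is a hypothesis.*

Let $c_1\cdots c_\ell$ be a word without a run. Write $\Box C$ for $\forall r.C\sqcap\forall s.C$, and $[B=c]$ for the conjunction of literals stating that the $B$-value is $c$. Put
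$$\mathcal H=\{(\Box^i[B=c_i])(a)\mid1\le i\le\ell\}.$$
A3 is clear. For A1, take the natural numbers with both roles interpreted as the successor relation. Let $a$ denote $0$, let $B(i)=c_i$ for $1\le i\le\ell$, and let $\mathsf{Goal}$ hold everywhere and $R$ nowhere.

For A2, suppose that $\mathsf{Goal}(a)$ fails in a model of $\mathcal K_n\cup\mathcal H$. By (2) and (3), an infinite path $d_1,d_2,\dots$ of instances of $R$ starts at a successor of $a$. By (4), $Y(d_i)=X(d_{i+1})$. By (3) and $\mathcal H$, the values $X(d_1),\dots,X(d_{\ell+1})$ then form a run on $c_1\cdots c_\ell$, a contradiction.

**Claim 2.** *Every hypothesis $\mathcal H$ has size at least $2^\ell$.*

We define inductively which words of roles a concept *reads*. Every concept reads the empty word. The concepts $\neg C$ and $C\sqcap D$ read whatever one of their arguments reads. The concept $\exists\rho.C$ reads $\rho v$ whenever $C$ reads $v$.

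A word of length $\ell$ read by a concept in $\mathsf{sub}(\mathcal H)$ is spelled by $\ell$ consecutively nested role restrictions, and it is determined by the occurrence of the innermost one. So there are at most $\mathsf{size}(\mathcal H)$ such words. Suppose that $\mathsf{size}(\mathcal H)<2^\ell$. Then some $w=w_1\cdots w_\ell\in\{r,s\}^\ell$ is read by no concept in $\mathsf{sub}(\mathcal H)$.

Let $\mathcal I$ be a model of $\mathcal K_n\cup\mathcal H$. By (1), there are elements $a^{\mathcal I}=d_0,d_1,\dots,d_\ell$ with $(d_{i-1},d_i)\in w_i^{\mathcal I}$. Put $c_i=B(d_i)$ for $1\le i<\ell$. By Lemma 2, there is a run $q_1,\dots,q_\ell$ on $c_1\cdots c_{\ell-1}$. Choose any $c_\ell\in V\setminus\{q_\ell\}$ and put $q_{\ell+1}=q_\ell$. Then also $q_\ell\xrightarrow{c_\ell}q_{\ell+1}$.

We obtain $\mathcal J$ from $\mathcal I$ by adding new elements $e_1,\dots,e_\ell$ and making the following changes, where $e_0=d_0$.

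- For $1\le i\le\ell$, give $e_i$ all the $r$- and $s$-successors that $d_i$ has in $\mathcal I$, and add a $w_i$-edge from $e_{i-1}$ to $e_i$. Add an $r$-loop at $e_\ell$.
- Set $B(e_i)=c_i$ and $X(e_i)=q_i$ for $1\le i\le\ell$, and $Y(e_i)=q_{i+1}$ for $0\le i\le\ell$.
- Let $R$ hold exactly at $e_1,\dots,e_\ell$, and $\mathsf{Goal}$ everywhere except at $e_0$.

The only edges into instances of $R$ are those from $e_{i-1}$ to $e_i$ and the loop. So $\mathcal J$ satisfies (1)–(4), while $\mathsf{Goal}(a)$ fails. To contradict A2, it remains to show $\mathcal J\models\mathcal H$. Role assertions are preserved because no edge was removed. For concept assertions, we prove by induction on $C\in\mathsf{sub}(\mathcal H)$:

(i) for $d\in\Delta^{\mathcal I}$, we have $d\in C^{\mathcal J}$ iff $d\in C^{\mathcal I}$;

(ii) for $1\le i\le\ell$, if $C$ does not read $w_{i+1}\cdots w_\ell$, then $e_i\in C^{\mathcal J}$ iff $d_i\in C^{\mathcal I}$.

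Statement (ii) is vacuous for $i=\ell$, since every concept reads the empty word. The only concept names in $\mathcal H$ are among $B_1,\dots,B_n$, so the atomic and Boolean cases are immediate.

Let $C=\exists\rho.D$. Elements of $\Delta^{\mathcal I}\setminus\{d_0\}$ keep their successors, so (i) for $D$ settles them. It remains to compare $e_i$ in $\mathcal J$ with $d_i$ in $\mathcal I$ when $0\le i<\ell$ and $C$ does not read $w_{i+1}\cdots w_\ell$. For $i=0$, this condition holds by the choice of $w$.

The $\rho$-successors of $e_i$ are those of $d_i$ in $\mathcal I$, to which (i) applies, together with $e_{i+1}$ if $\rho=w_{i+1}$. In that case, $D$ does not read $w_{i+2}\cdots w_\ell$. By (ii), $e_{i+1}$ then agrees on $D$ with $d_{i+1}$, which is already a $\rho$-successor of $d_i$. Hence $e_i\in C^{\mathcal J}$ iff $d_i\in C^{\mathcal I}$.

By (i), $\mathcal J\models\mathcal H$, which is the desired contradiction. ∎
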